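# GREEDY DECODING BEYOND THE MARKOV LIMIT: SHARP REPETITION THRESHOLDS FOR TRANSFORMERS WITHOUT POSITIONAL ENCODING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In long contexts, the terminal state of a softmax Transformer can approach a function of the current token alone. This *Markov collapse* has been proposed as the cause of repetitive generation. We ask how much repetition the architecture actually forces. We study greedy decoding, in exact arithmetic, from a fixed GPT-2-style model without positional encoding. The answer depends on the margin between the two largest logits at position $t$. Margins above $C/t$, for a model-dependent $C$, force a loop. Margins above $t^{-k}$ allow only polynomially many distinct $n$-grams at any depth, so the first $T$ tokens contain a repeated passage of length $T^{\Omega(1)}$. Both thresholds are sharp. Two constructions show that collapse itself forces very little. (i) For almost every weight vector in an open set of one-layer models, collapse occurs at rate $1/t$ and decoding never loops. (ii) A two-layer model collapses at rate $t^{-1/2}$, yet its longest repeated passage has length $O(\log T)$, the smallest order possible for any sequence. No one-layer model can do this.

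## 1 INTRODUCTION

Language models decoded greedily often fall into loops (Holtzman et al., 2019). Anonymous (2026) traces this to attention itself; see also Xu & Fang (2026). On stationary, mixing contexts with elliptical marginals, attention converges to a readout of the input mean and covariance. Corollary 5.1 of Anonymous (2026) deduces that the terminal state approaches a context-free one,

$$x_t^L-\widehat x(w_t)\longrightarrow 0, \tag{1}$$

at root-mean-square rate $t^{-1/2}$, where $w_t$ is the current token. Repetition is then attributed to periodic orbits of the limiting first-order chain.

For greedy decoding, the step from (1) to repetition needs care, because the argmax is discontinuous. If the limiting logits tie, the vanishing error in (1) chooses the next token. Since the model writes its own context, it can steer itself toward such ties. How much repetition survives this effect?

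Let $P(n)$ be the number of distinct $n$-grams in the infinite output. Let $R(T)$ be the length of the longest block occurring at two different positions among the first $T$ tokens. A loop has $P(n)=O(1)$ and $R(T)=T-O(1)$. For models without positional encoding, in exact arithmetic, we prove the following.

- **Repetition without distributional assumptions.** At any depth, inverse-polynomial margins imply $P(n)=n^{O(1)}$ and $R(T)=T^{\Omega(1)}$. For one layer, no margin condition is needed.
- **Collapse without loops, robustly.** For each $\epsilon>0$, almost every model in a suitable open set satisfies (1) at rate $1/t$ and has $R(T)=O(T^\epsilon)$.
- **Collapse with the least possible repetition.** A two-layer model satisfies (1) at rate $t^{-1/2}$ and has $R(T)=O(\log T)$.
- **A sharp threshold.** For every computable $k(t)\uparrow\infty$, some two-layer model has margins eventually at least $t^{-k(t)}$ and exponentially many $n$-grams.

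Our examples satisfy the conclusion (1). They are not claimed to satisfy the distributional hypotheses of Anonymous (2026), and they do not contradict its Corollary 5.1. They limit what can be deduced from it.

## 2 Related Work

**Long-run generation.** Fu et al. (2021) analyze repetition under a Markov assumption, which Anonymous (2026) derives as a limit. Blumer et al. (2026) describe sampling at positive temperature by a differential equation and show that token frequencies need not converge. Eventual periodicity is known for greedy decoding with a finite window (Pakniyat, 2026) and for a formal encoder–decoder model (Ahvonen et al., 2026). We treat an unbounded context at temperature zero.

**Margins and sensitivity.** Hahn (2020) bounds the influence of one token. Pasten et al. (2025) prove a continuity theorem for decoders and use it to restrict the infinite sequences that can be predicted with a constant margin. Proposition 3.1 is a short argument of this kind. Theorem 3.2 covers margins far below the influence of one token, where continuity no longer fixes the prediction. Meyer et al. (2026) count the different outputs of a model, whereas we count the blocks within one output, in the sense of Morse & Hedlund (1938).

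**Feedback and computation.** The unperturbed model of Section 4 is a first-order sigma-delta modulator (Daubechies & DeVore, 2003), or a simple form of herding (Welling, 2009). The aperiodicity of such schemes is classical. Our addition is a bound on repeats that survives almost every small perturbation of all the weights. Counting by uniform attention appears in Bhattamishra et al. (2020), and Merrill & Sabharwal (2024) use scale invariance to build keys that do not depend on position. Jiang et al. (2025) prove that softmax decoders are Turing complete by simulating counter machines. Such a simulation does not control $R(T)$, because its intermediate tokens can be highly repetitive. Section 5 must keep the entire transcript free of long repeats.

## 3 Margins That Force Repetition

Section 3.1 fixes the model. Section 3.2 gives conditions under which its output must repeat.

**Notation.** The vocabulary $\mathcal V$ is finite, and $e_w$ is the indicator vector of a token $w$. We write $|u|$ for the length of a word and $u_{1:j}$ for its prefixes. Constants $c,C>0$ may depend on the model and the prompt, and may change between occurrences.

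### 3.1 Architecture and Decoding

We use the architecture of Anonymous (2026), allowing several heads and omitting positional encoding. Starting from token embeddings $x_t^0=E(w_t)$, layer $\ell=0,\dots,L-1$ computes

$$z_t=\mathrm{LN}_1^\ell(x_t^\ell),\qquad y_t=\sum_{\text{heads}}\frac{\sum_{j\le t}e^{\langle Qz_t,Kz_j\rangle/\sqrt{d_k}}\,Vz_j}{\sum_{j\le t}e^{\langle Qz_t,Kz_j\rangle/\sqrt{d_k}}},$$

$$x_t^{\ell+1}=x_t^\ell+y_t+\mathrm{MLP}^\ell\big(\mathrm{LN}_2^\ell(x_t^\ell+y_t)\big).$$

Each head has its own $Q,K,V$. Layer normalizations have a positive stabilizer. The activation is either ReLU or real analytic on $\mathbb R$, such as GELU. The logits are a linear function of a final layer normalization of $x_t^L$.

After a finite nonempty prompt, $w_{t+1}$ is the token with the largest logit, with ties broken in a fixed order. Generation never stops. The *margin* $g_t$ is the difference between the two largest logits at position $t$. By pigeonhole,

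$$T-n+1>P(n)\quad\Longrightarrow\quad R(T)\ge n. \tag{2}$$

In particular, every sequence has $R(T)\ge(1-o(1))\log_{|\mathcal V|}T$.

### 3.2 Loops and Repeated Passages

The periodic-orbit picture is correct when the margin exceeds the influence of a few tokens.

**Proposition 3.1** (Loop threshold). *Every model has a constant $C_0$ with the following property. If $g_t>C_0/t$ for all large $t$, then the output eventually repeats a cycle of distinct tokens. The order $1/t$ is sharp: some one-layer model has an output that is not eventually periodic and satisfies $g_t\ge c/t$.*

See §A.1 for the proof. Below this threshold, a weaker form of repetition persists.

**Theorem 3.2** (Polynomial diversity). *Fix a model and a prompt. Suppose that either*

(a) *$g_t\ge t^{-k}$ for some fixed $k$ and all large $t$, or*

(b) *$L=1$.*

*Then there is a finite $D$ such that $P(n)\le Cn^D$ for all $n$. Hence $R(T)\ge cT^{1/D}$ for all large $T$.*

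The proof is in §A.2 and §A.3. For (a), we approximate the logits, to any fixed order in $1/t$, by linear functions of boundedly many integer statistics of the recent text. The distant context can then select among only polynomially many decision rules.

## 4 Construction I: Collapse Without Loops

One might hope that ties in the limit (1) require specially tuned weights. They do not.

Take tokens $s_i,a_i,b_i$ for $1\le i\le r$. Let the model emit $s_1,\dots,s_r$ cyclically, following each $s_i$ by whichever of $a_i,b_i$ has been used less. One uniform head does this through the mean term of the readout. A perturbation of the weights moves the frequencies at which $a_i$ and $b_i$ tie, and the feedback drives the text to the new frequencies.

**Theorem 4.1** (Robust absence of loops). *For every $r\ge7$ there is an open ball, in the space of all weights of a one-layer, one-head model with $3r$ tokens, on which the following hold.*

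(a) *For all weights in the ball and every prompt, $\|x_t^1-\widehat x(w_t)\|=O(1/t)$, where $\widehat x$ depends only on the weights.*

(b) *For Lebesgue-almost all weights in the ball and every prompt, two equal blocks that start $p$ positions apart have length at most $Cp^{6/r}$. In particular, $R(T)=O(T^{6/r})$, and the output is not eventually periodic.*

(c) *Some weights satisfying (b) also have $g_t\ge ct^{-3}$.*

The proof is in §B. By (b), (c) and (2), the exponent in Theorem 3.2 must grow at least linearly with the vocabulary, even for one layer and $k=4$.

## 5 Construction II: Collapse With Minimal Repetition

We now remove both hypotheses of Theorem 3.2. Its conclusion then fails as strongly as (2) permits.

**Theorem 5.1** (Logarithmic repeats). *There are a two-layer model with zero MLPs and a two-token prompt for which greedy decoding meets no ties and*

$$\|x_t^2-E(w_t)\|=O(t^{-1/2}),\qquad R(T)=O(\log T).$$

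By Theorem 3.2, such a model needs at least two layers and superpolynomially small margins. For exponential diversity, barely superpolynomial margins are enough.

**Theorem 5.2** (Sharpness of the margin condition). *Let $k:\mathbb N\to\mathbb N$ be computable, nondecreasing and unbounded. There are a two-layer model with zero MLPs and a two-token prompt for which*

$$\|x_t^2-E(w_t)\|=O(t^{-1/2}),\qquad g_t\ge t^{-k(t)}\ \text{ for all large }t,\qquad P(n)\ge2^{\lfloor n/3\rfloor}.$$

Both proofs are in §C. They rest on three ideas.

**Attention as a table.** If the keys lie in an arithmetic progression, the attention numerator is a polynomial in an exponential of the query. We place its roots so close together that a vanishing change in the query crosses any prescribed pattern of signs. A readout that is affine in the query could change sign only once.

**Exact erasure.** Cache entries cannot be deleted. We arrange for keys and values to depend only on ratios of counts. The model can then reproduce an old key later with the opposite value, which cancels the old entry exactly.

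**Writing while reading.** Installing a table is slow, but reading an entry takes three tokens. The model prepares its next tables in the background while sweeping several current ones of different lengths. The entries read in any logarithmically long stretch identify the time at which they were read.

## 6 Conclusion

Markov collapse alone forces no more repetition, up to a constant factor, than the pigeonhole principle does. Repetition follows from lower bounds on the margin: a large multiple of $1/t$ gives loops, and any inverse polynomial gives repeated passages of polynomial length. These statements are asymptotic and concern greedy decoding in exact arithmetic without positional encoding. We make no claim about which regime trained models occupy.

---

# Appendix

**Boundedness.** Layer normalization is smooth and bounded. Hence all hidden states lie in a fixed ball, on which the positionwise maps are Lipschitz. Unnormalized attention weights lie between two positive constants.

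**A normal form for examples.** Our examples use states $(e_w,y)\in\mathbb R^{d'}$, with $E(w)=(e_w,0)$. Given the stabilizer $\varepsilon$, store such a state as $(e_w,sy,-e_w,-sy)$, where $s^2=1+d'\varepsilon$. With gain $s/\sqrt{d'}$ and zero bias, layer normalization acts exactly as

$$(e_w,y)\longmapsto (e_w,y)\big/\sqrt{1+\|y\|^2}. \tag{3}$$

First-layer scores and values can then be arbitrary functions of the tokens. We specify logits before the final factor in (3), which is positive and bounded below.

## A Proofs of Section 3

Write $x^\ell(v)$ for the layer-$\ell$ state at the last position of a word $v$.

### A.1 Proof of Proposition 3.1

Let $|\omega|=T\ge1$, and let $u,u'$ be nonempty words of length at most $n$ with the same last token. We claim that

$$\|x^\ell(\omega u)-x^\ell(\omega u')\|\le Cn/T.$$

This is trivial for $\ell=0$. In each head, dropping the positions after $\omega$ changes the output by $O(n/T)$. By causality, what remains is the same function of the query for both words, and it is Lipschitz uniformly in $\omega$. The claim follows by induction.

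Choose a large $s$ and $1\le p\le|\mathcal V|$ such that $w_s=w_{s+p}$ and $w_s,\dots,w_{s+p-1}$ are distinct. If $t\ge s$ and $w_t=w_{t+p}$, the claim with $\omega=w_{1:t-1}$ shows that the logits at $t$ and $t+p$ differ by at most $C'/t$. With $C_0=2C'$, this gives $w_{t+1}=w_{t+p+1}$. Induction on $t$ proves periodicity.

For sharpness, use tokens $\mathrm{BOS},a,b$, the prompt BOS, and one uniform head with respective values $-1/6,1,-1$ and output $y$. Give these tokens logits $-2$, $\pm1/3-y$ and $0$, with the plus sign when the current token is $a$. Since $t(\pm1/3-y)\in\frac13\mathbb Z+\frac16$, the margin is at least $c/t$. The model emits $a$ until $y>1/3$, then $b$ until $y<-1/3$, and so on. Thus $y$ does not converge, and the output is not eventually periodic. □

### A.2 Proof of Theorem 3.2(a)

We use the Sauer–Shelah lemma: a class of VC dimension at most $D$ has at most $(M+1)^D$ traces on $M$ points (Sauer, 1972).

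Let $\mathcal W_n$ be the set of nonempty words of length at most $n$, and let $\bar u$ be the last token of $u$. A *family* $F$ assigns a function $F_{n,\omega}:\mathcal W_n\to\mathbb R$ to each $n\ge2$ and each word $\omega$ of length $T\ge n^2$. We omit the subscripts. All bounds below are uniform in $n,\omega,u$.

Call $F$ *tame* if there is a $D$ with the following property. For each $n$ there is a list of at most $n^D$ maps

$$\phi:\mathcal W_n\to\mathbb Z^D\cap[-n^D,n^D]^D$$

such that each $F_{n,\omega}$ equals $\langle\theta,\phi\rangle$ for some listed $\phi$ and some $\theta\in\mathbb R^D$.

**Lemma A.1.** *Families that depend on $u$ only through $\bar u$ are tame. Tame families are closed under sums, products, and the prefix sum $(SF)(u)=\sum_{j\le|u|}F(u_{1:j})$. If $F$ is tame, then for each $n$ there are only $n^{O(1)}$ distinct functions $\mathbf 1\{F>0\}$, and they form a tame family.*

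*Proof.* For the first claim take $\phi(u)=e_{\bar u}$. For sums, products and prefix sums, take concatenations, tensor products and prefix sums of the feature maps, and enlarge $D$.

Each listed $\phi$ has at most $(2n^D+1)^D$ values. Homogeneous halfspaces in $\mathbb R^D$ have VC dimension $D$, so they have $n^{O(1)}$ traces on these values. Summing over the list bounds the number of indicators. These indicators can themselves serve as a list of feature maps. □

Call $F$ *regular* if it satisfies three conditions:

- it is bounded;
- $|F(u)-F(\bar u)|=O(T^{-1/2})$;
- for every integer $i$, it lies within $O(T^{-i})$ of a tame family.

Vector families are treated coordinatewise. A family that lies within $O(T^{-i})$ of a regular family for every $i$ is itself regular.

**Lemma A.2.** *Bounded families that depend only on $\bar u$ are regular. Regular families are closed under sums, products, ReLU, and $F\mapsto T^{-1}SF$. They are also closed under $F\mapsto\psi_\omega(F)$, provided that each derivative of $\psi_\omega$, including order zero, is bounded uniformly in $\omega$ on a convex set containing the range of $F$.*

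*Proof.* The first claim, sums and products follow from Lemma A.1 and boundedness. ReLU is Lipschitz and sends a tame approximant $\tilde F$ to the tame family $\tilde F\,\mathbf 1\{\tilde F>0\}$. The operator $T^{-1}S$ preserves tameness and has sup-norm at most $n/T\le T^{-1/2}$.

For $\psi_\omega$, take the Taylor polynomial of degree $2i-1$ at $F(\bar u)$. Its coefficients are bounded and depend on $u$ only through $\bar u$, so it is regular. The remainder is $O(T^{-i})$. □

**Lemma A.3.** *For each $\ell$, the family $u\mapsto x^\ell(\omega u)$ is regular. So are the logits.*

*Proof.* Embeddings are regular, and Lemma A.2 handles every positionwise operation. It remains to treat a head whose input $z(u)$ is regular.

Let $z_1,\dots,z_T$ be the inputs of this head within $\omega$. They do not depend on $u$. After division by $T$, the denominator and each coordinate of the numerator have the form

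$$\frac1T\sum_{j\le T}\chi\big(z(u),z_j\big)+\frac1T\sum_{j\le|u|}\chi\big(z(u),z(u_{1:j})\big)$$

for a fixed smooth $\chi$. The first term is $\psi_\omega(z(u))$ with uniformly bounded derivatives, so it is regular. Taylor expansion in the first argument shows that the second term equals

$$\sum_{a\in\mathcal V}\mathbf 1\{\bar u=a\}\sum_{|\beta|<2i}\frac{(z(u)-z(a))^\beta}{\beta!}\;T^{-1}S\big[\partial_1^\beta\chi(z(a),z(\cdot))\big](u)+O(T^{-i}).$$

Each summand is regular by Lemma A.2, so the second term is regular. The scaled denominator lies in a fixed compact subinterval of $(0,\infty)$. Its reciprocal is therefore regular, and so is the output of the head. □

*Proof of Theorem 3.2(a).* We may take $k$ to be an integer. Approximate each logit by a tame family to within $CT^{-k-1}$. For each $(n,\omega)$, the argmax of the approximants defines a rule $\mathcal W_n\to\mathcal V$. The rule is determined by pairwise comparisons, so Lemma A.1 leaves at most $n^{D'}$ possible rules, for some $D'$.

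Take $\omega=w_{1:T}$ with $T\ge\max(n^2,T_0)$, where $T_0$ is a large constant. At positions $T+1,\dots,T+n$ the margin is at least $(2T)^{-k}>2CT^{-k-1}$. The decoder therefore follows the rule, and $w_{T+1}\cdots w_{T+n}$ is determined by the rule and $w_{T+1}$. Thus

$$P(n)\le|\mathcal V|\,n^{D'}+n^2+T_0.$$

The bound on $R(T)$ follows from (2). □

### A.3 Proof of Theorem 3.2(b)

The real field with restricted analytic functions is o-minimal (van den Dries, 1986). Every definable family of sets in an o-minimal structure has finite VC dimension (Laskowski, 1992).

For one layer, the next token is a function $\Psi(w,N)$ of the current token $w$ and the vector $N$ of token counts. Extend it by the same formula to nonzero real $N\ge0$. Attention is rational in $N$, normalization is semialgebraic, and the activation is evaluated on a bounded interval. Hence $\Psi$ is definable.

For tokens $w,b$, the sets $\{h\ge0:\Psi(w,N+h)=b\}$, indexed by $N$, therefore have $n^{O(1)}$ traces on $\{0,\dots,n\}^{\mathcal V}$. These traces and the current token determine the next $n$ tokens. □

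## B Proofs of Section 4

Write $\|\cdot\|_{\mathbb T}$ for the sup-norm distance to $\mathbb Z^r$. Matrices carry the operator norm induced by the sup-norm.

### B.1 An auxiliary estimate

For $\|J-I\|\le0.01$ and $0<\eta\le0.1$, define

$$B_{i,\pm}(\eta)=\{\xi\in\mathbb R^r:\ 0.1\le\xi_j\le0.3\text{ for }j\ne i,\quad \eta\le\pm(J\xi)_i\le2\eta\}.$$

These parallelepipeds lie in $[-0.4,0.4]^r$ and have volume at least $c\eta$.

**Lemma B.1.** *For each such $J$, almost every $\alpha\in\mathbb R^r$ has both of the following properties.*

(i) *For some $c>0$ and all $p\ge1$, $\|p\alpha\|_{\mathbb T}\ge cp^{-2/r}$.*

(ii) *For every sufficiently large power of two $n$ and every $x$, the set $\{x+m\alpha:0\le m<n\}$ meets each $B_{i,\pm}(n^{-1/3})$ modulo $\mathbb Z^r$.*

*Proof.* On the torus, the event $\|p\alpha\|_{\mathbb T}<p^{-2/r}$ has measure at most $2^rp^{-2}$, and $\|p\alpha\|_{\mathbb T}\neq0$ almost surely. Borel–Cantelli gives (i).

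For (ii), write the parallelepiped as $b+B_0$ with $B_0=-B_0$, and put $v=\mathrm{vol}(B_0/2)\ge cn^{-1/3}$. For independent uniform $x,\alpha$, the points $x+m\alpha$ are uniform and pairwise independent. By Chebyshev's inequality, they all miss $b+B_0/2$ with probability at most $1/(nv)$.

If the segment starting at some $x$ misses $b+B_0$, then every segment starting in $x+B_0/2$ misses $b+B_0/2$. The set of $\alpha$ admitting such an $x$ therefore has measure at most $1/(nv^2)=O(n^{-1/3})$. This is summable over powers of two. □

### B.2 Proof of Theorem 4.1

**The center of the ball.** Use (3) with $y\in\mathbb R^r$ and $Q=K=0$. Give $a_i,b_i,s_i$ the values $e_i,-e_i,0$. Then $y_i(\pi)=\pi(a_i)-\pi(b_i)$, where $\pi$ is the vector of token frequencies. Set the hidden biases of the MLP to one and its other parameters to zero, which avoids the kink of ReLU.

Declare the successions $s_i\to a_i,b_i$ and $a_i,b_i\to s_{i+1}$ *allowed*, with indices modulo $r$. Give logit $3$ to allowed successors and $0$ to other tokens, and add $y_i$ to the logit of $b_i$. Call these weights $\theta_0$.

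For $\theta$ near $\theta_0$, the logits are smooth in $(\theta,\pi)$, and only allowed successors are emitted. After a bounded initial segment, the output consists of *rounds* of $2r$ tokens, each beginning with $s_1$.

**The tie.** For a count vector $N$ with total $t$ and $\pi=N/t$, define

$$H_i(N)=\tfrac t2\sqrt{1+\|y(\pi)\|^2}\,\big(\mathrm{logit}(b_i)-\mathrm{logit}(a_i)\big).$$

Here the logits are the actual ones for $\theta$ at current token $s_i$, while $y(\pi)$ keeps its formula above. The function $H_i$ is homogeneous of degree one. The model emits $a_i$ only if $H_i\le0$, and $b_i$ only if $H_i\ge0$. At $\theta_0$ we have $H_i=(N(a_i)-N(b_i))/2$.

Put $d_i=e_{a_i}-e_{b_i}$ and $\nu(\alpha)=\sum_i(e_{s_i}+e_{b_i}+\alpha_id_i)$. At $\theta_0$, $H_i(\nu(\alpha))=\alpha_i-\frac12$. The implicit function theorem gives a smooth $\alpha=\alpha(\theta)$ with $H(\nu(\alpha))=0$. Set $J_{ij}=\nabla H_i(\nu(\alpha))\cdot d_j$.

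Shrink the ball so that $|\alpha_i-\frac12|\le0.01$ for all $i$, and the matrix $(\nabla H_i(N)\cdot d_j)_{ij}$ is within $0.01$ of $I$ for every $N$.

Starting from $\theta_0$, a change in the unembedding row of $b_i$ can add any affine function to $H_i\circ\nu$, without affecting the other $H_j$. Thus $\theta\mapsto(\alpha,J)$ has a smooth local section through $\theta_0$. After shrinking the ball again, this map is a submersion, so preimages of null sets are null. By Fubini's theorem, the conclusions of Lemma B.1 hold for almost every $\theta$.

**Part (a).** Let $\sigma_i(m)$ indicate that round $m$ contains $a_i$, and put $z(m)=\sum_{m'<m}(\sigma(m')-\alpha)$. When $s_i$ is the current token in round $m$,

$$N=m\nu(\alpha)+\sum_jz_j(m)d_j+\sum_{j<i}\sigma_j(m)d_j+N_i^0,$$

where $N_i^0$ does not depend on $m$. Since $H_i(m\nu(\alpha))=0$, the mean value theorem gives $|H_i-z_i|\le0.01\|z\|_\infty+C$.

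Let $Z$ be the maximum of $\|z\|_\infty$ up to a given round. Each $z_i$ moves by at most one per round, and moves toward zero whenever $|z_i|>0.01Z+C$. Hence $Z\le0.01Z+C+1$, and $z$ is bounded. It follows that $\pi=\nu(\alpha)/(2r)+O(1/t)$. The state is a smooth function of $\pi$ for each current token, which proves (a).

**Part (b).** By homogeneity, the Hessian of $H_i$ near $m\nu(\alpha)$ is $O(1/m)$. Put $\beta_i=\nabla H_i(\nu(\alpha))\cdot N_i^0$ and $\xi=z+J^{-1}\beta$. Then in round $m$,

$$H_i=(J\xi(m))_i+\sum_{j<i}J_{ij}\sigma_j(m)+O(1/m). \tag{4}$$

Let $Z'=\limsup\|\xi\|_\infty$. By (4), whenever $|\xi_i|>0.01(Z'+1)+o(1)$, the coordinate $\xi_i$ moves toward zero by an amount in $[0.49,0.51]$. Thus $Z'\le0.01(Z'+1)+0.51$, and $Z'<0.6$. So for large $m$, if $\xi(m)$ lies in $B_{i,\pm}(\eta)$ modulo $\mathbb Z^r$, then it lies in $B_{i,\pm}(\eta)$ itself.

Suppose that $\sigma(m)=\sigma(m+p)$ for $2n$ consecutive values of $m$, where $n$ is a large power of two. On this range, $\Delta=\xi(m+p)-\xi(m)$ is constant, and $\Delta\equiv-p\alpha$ modulo $\mathbb Z^r$. Put $\eta=n^{-1/3}$.

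Modulo $\mathbb Z^r$, the sequence $\xi$ moves by $-\alpha$ in each round. By Lemma B.1(ii), applied to the reversed segment, it visits $B_{i,-}(\eta)$ at some $m\ge n$ in the second half of the range. There, (4) gives $\sigma_j(m)=0$ for all $j\ne i$, and then $\sigma_i(m)=1$.

The same choices are made in round $m+p$, so (4) yields

$$(J\xi(m))_i+(J\Delta)_i\le O(1/n).$$

Hence $(J\Delta)_i\le3\eta$. A visit to $B_{i,+}(\eta)$ gives $(J\Delta)_i\ge-3\eta$ in the same way. As this holds for every $i$,

$$cp^{-2/r}\le\|p\alpha\|_{\mathbb T}\le\|\Delta\|_\infty\le4n^{-1/3},$$

and so $n\le Cp^{6/r}$. Long equal blocks of tokens must be separated by a whole number of rounds, because $s_1$ occurs once per round. This proves (b).

**Part (c).** Change $\theta_0$ only by adding $(\frac12-\alpha_i)/r$ to the logit of $b_i$ at current token $s_i$. Then $J=I$ and $4rH_i\in\mathbb Z-2t\alpha_i$. For almost every $\alpha$, Lemma B.1 applies, and Borel–Cantelli also gives $\mathrm{dist}(2t\alpha_i,\mathbb Z)\ge ct^{-2}$. Thus $|H_i|\ge ct^{-2}$ and $g_t\ge ct^{-3}$. □

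## C Proofs of Section 5

### C.1 A machine simulated by two layers

A *table machine* has a finite control and two vectors of integer counters.

- The *work counters* $\mathbf c$ include pointers $x_1,\dots,x_H$.
- The *address* is $\mathbf a=(a_0;a_1,\dots,a_H;a_1',\dots,a_4')$.

In step $m=1,2,\dots$, the machine makes a transition, which adds fixed integers to the counters. If the new state is a *write state*, it appends to a store the pair

$$(\kappa,v)=\frac{\big(a_0,(a_1,\dots,a_H)\big)}{\sqrt{m^2+\|\mathbf a\|^2}}. \tag{5}$$

The next transition depends on the state, on which work counters are positive, and on the signs of

$$G_h=\sum_{(\kappa,v)\text{ stored}}v_he^{\kappa q_h}$$

for those $h$ that the state *consults*. Here, with $t=3m+1$ and $\tilde{\mathbf c}=\mathbf c-\frac12\mathbf 1$,

$$q_h=\frac{x_h-1/2}{\sqrt{t^2(t+1)^2+\|\tilde{\mathbf c}\|^2}}=\frac{x_h-1/2}{9m^2}\big(1+O(1/m)\big). \tag{6}$$

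The estimate holds because $\|\mathbf c\|=O(m)$. The *report* of a step consists of its state and the outcomes of these tests.

**Lemma C.1.** *Suppose that no consulted $G_h$ vanishes, and that $\|\mathbf a\|=O(\sqrt m)$ at every write. Then a two-layer model with zero MLPs and a two-token prompt simulates the machine with three tokens per step, one of which is the report. Moreover,*

$$\|x_t^2-E(w_t)\|=O(t^{-1/2}),\qquad g_t\ge c\min\Big(t^{-2},\ \min_{h\text{ consulted}}|G_h|/t\Big).$$

*Proof.* The vocabulary consists of BOS, a *port* token and a *look* token for each state, and the *transition* tokens. The latter are an initial token and all possible reports, each of which names the next transition.

Position $1$ holds BOS. Positions $3m-1$, $3m$ and $3m+1$ hold the transition, port and look tokens of step $m$. The prompt is the first two tokens.

Give each transition token its counter increments as a value, with an extra $-\frac12$ in each work coordinate for the initial token. Other tokens have value zero. The values therefore sum to $(\tilde{\mathbf c},\mathbf a)$. The first layer has three heads, whose unnormalized weights are one except as stated.

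1. The first head is uniform and outputs $(\tilde{\mathbf c}/t,-6\mathbf a/t)$.
2. The second averages the negated work values. If the query is a look token, BOS has weight two.
3. The third averages six times the address values. If the query is the port token of a write state, every transition token has weight two.

At a look token, the three outputs sum to $(\tilde{\mathbf c}/(t(t+1)),0)$. At the port token of a write state, they sum to

$$\Big(0,\ \frac{12\mathbf a}{4m}-\frac{6\mathbf a}{3m}\Big)=(0,\mathbf a/m).$$

At every other token they sum to zero.

Head $h$ of the second layer uses the coordinate of $x_h$ as its query, that of $a_0$ as its key, and that of $a_h$ as its value. By (3), writes have the keys and values (5), all other positions have value zero, and look tokens have the query (6). At a look token, the head thus outputs $G_h/Z_h$ into a fresh coordinate. All scores lie in $[-1,1]$, so $t/e\le Z_h\le et$.

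Give a large logit $\Lambda$ to each token that may follow the current one. There is one such token after a transition or port token. After a look token, they are the reports for its state. To the logit of each report, add $\sum_i\sigma_iy_i$, where $y_i$ ranges over the coordinates tested in its state and $\sigma_i=\pm1$ are the reported outcomes.

All coordinates are bounded. For large $\Lambda$ the correct token therefore wins, with the stated margin.

Finally, the first-layer output is $O(t^{-1/2})$ at every position. The second-layer output is $O\big(t^{-1}\sum_{m\le t}m^{-1/2}\big)=O(t^{-1/2})$. □

### C.2 Installing and erasing a table

Fix an integer $\rho\ge12$. For a power of two $n$, *stage $n$* consists of the steps $n^{\rho+8}\le m<(2n)^{\rho+8}$. Divide it into *epochs* of length $n^{\rho+6}$. Epoch $(n,j)$ starts at

$$M=jn^{\rho+6},\qquad n^2\le j<2^{\rho+8}n^2.$$

Put $N=(n/2)^\rho$. Throughout, $n$ is large in terms of $\rho$.

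**Lemma C.2.** *Fix an epoch, an index $h$, and a word $W$ over $\{\pm1\}$ with $2\le|W|\le2n$. There is a list of $O(n^3)$ instructions $(p,\mathbf g)$, where $1\le p\le n^2$ and $\mathbf g$ is an integer vector of norm $2n^2p$, with the properties below. An instruction is executed by writing with $\mathbf a=\frac m{pN}\mathbf g$ at any step $m$ divisible by $pN$.*

(i) *If $G_h$ was identically zero before the list was executed, then afterwards, at every step of the epoch at which $1\le x_h\le|W|$,*

$$\mathrm{sign}\,G_h=W_{x_h},\qquad |G_h|\ge M^{-O(|W|)}.$$

(ii) *Executing the list again with the coordinate $a_h$ negated cancels its contribution exactly. Neither execution changes $G_{h'}$ for $h'\ne h$.*

*Proof.* Let $X=\{x<|W|:W_x\ne W_{x+1}\}$, and define

$$I(z)=W_{|W|}\prod_{x\in X}\big(9M^2N(z-1)-x\big)=\sum_{0\le i<|W|}I_iz^i.$$

The coefficients are integers of absolute value at most $B=(20M^2N)^{|W|}$.

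Let $\Pi$ be the least product of initial primes that exceeds $B$. It has at most $1+\log_2B=O(n\log n)$ factors. By Chebyshev's prime estimate they are all at most $n^2$, so $\Pi\le n^2B$.

For each prime $p\mid\Pi$, let $b_{i,p}\in[0,p)$ be the residue of $I_i(\Pi/p)^{-1}$ modulo $p$. By the Chinese remainder theorem,

$$\frac{I_i}\Pi=b_{i,1}+\sum_{p\mid\Pi,\ p\text{ prime}}\frac{b_{i,p}}p$$

for an integer $b_{i,1}$ with $|b_{i,1}|\le n^2$.

For each $i$ and $p$, including $p=1$, the integer $4n^4p^2-p^2i^2-b_{i,p}^2$ is nonnegative. By Lagrange's theorem it equals $s_1^2+\dots+s_4^2$. Take the lexicographically first nonnegative solution, and list the instruction

$$\big(p,\ \mathbf g=(pi;\ b_{i,p}e_h;\ s_1,\dots,s_4)\big).$$

Then $\|\mathbf g\|=2n^2p$. By (5), executing it stores

$$\kappa=\frac i{N_*},\qquad v=\frac{b_{i,p}}{pN_*}e_h,\qquad N_*=\sqrt{N^2+4n^4}.$$

This pair does not depend on $m$, which proves (ii). Summing over the list gives

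$$G_h=\frac{I(z)}{\Pi N_*},\qquad z=e^{q_h/N_*}.$$

During the epoch, both $m/M$ and $N_*/N$ are $1+O(n^{-2})$. By (6),

$$9M^2N(z-1)=(x_h-\tfrac12)\big(1+O(n^{-2})\big)=x_h-\tfrac12+O(1/n).$$

The factor of $I$ indexed by $x$ thus has absolute value at least $1/4$, and it is negative exactly when $x\ge x_h$. Therefore $I(z)$ has sign $W_{x_h}$, and $|G_h|\ge4^{-|W|}/(n^2BN_*)$. □

### C.3 Scheduling

We use two published facts.

- Iterated sums, iterated products and quotients of binary integers are computable in logarithmic space (Hesse et al., 2002). Logarithmic-space functions are closed under composition.
- A halting Turing computation in space $S$, with input and output of $O(S)$ bits, can be simulated by a counter machine in $2^{O(S)}$ steps (Fischer et al., 1968). Indeed, it takes $2^{O(S)}$ steps, and each costs $2^{O(S)}$ counter operations when half-tapes are stored as integers.

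**Lemma C.3.** *Suppose that, for large powers of two $n$, $j\le n^3$ and $1\le h<n$, a Turing machine outputs a sign word $W(n,j,h)$ of length between $2$ and $2n$ in space $O(\log n)$. Then there is a $\rho$ such that, for every $r$, some table machine satisfies the hypotheses of Lemma C.1 and behaves as follows.*

*After an initial segment whose states each occur only once, it spends each epoch $(n,j)$ reading $W(n,j,1),\dots,W(n,j,r)$ in parallel. Each pointer starts at $1$ and sweeps back and forth, one entry per step. The reports show the entries read, the directions of motion, and the number of elapsed epochs modulo three. The consulted sums obey the bound in Lemma C.2(i).*

*Proof.* Take $H=3r$, and split the indices into three banks that serve the epochs in rotation. In stage $n$, call the step $m=\tau n^\rho$ *tick $\tau$*. Each epoch contains $n^6$ ticks. Three processes run in parallel, using a product control.

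*The timer* transfers $n^\rho$ units back and forth between two counters, one unit per step, and so announces each tick. In the last interval of a stage, it adds $2^\rho$ units for each one removed.

*The reader* moves the pointers of the active bank and consults their sums. It detects the ends of a table with companion counters holding $x-1$ and $|W|-x$.

*The writer* erases the tables of the previous epoch and installs those of the next, by Lemma C.2. Between two ticks it does the following.

1. It clears the address, using a copy kept in work counters.
2. It computes the next pending instruction $(p,\mathbf g)$. If $p$ divides the index of the coming tick, it loads the required address and writes at that tick.
3. It initializes the pointers and companions of the next bank. It also tells the other processes whether the coming tick begins an epoch or the last interval of a stage.

The number $N$ belonging to a table divides the tick spacing in both neighboring epochs. Each write therefore occurs at a multiple of $pN$.

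There are $O(rn^3)$ instructions per epoch, and each waits $O(n^2)$ ticks. For large $n$, they all fit within the $n^6$ ticks available. Addresses have norm $2n^2m/N=O(n^{10})$, which is $O(\sqrt m)$ since $\rho\ge12$.

It remains to show that the writer finishes between consecutive ticks. We must bound its running time by a power of $n$ that does not depend on $\rho$ or $r$. To this end, treat $\rho$ and $r$ as inputs, and take $n$ so large that $2^{10\rho},r\le n$. The writer's inputs and outputs are then integers of $O(\log n)$ bits, with an absolute implied constant.

The numbers $M,N,B,\Pi,I_i$ have $n^{O(1)}$ bits, again with an absolute exponent. The $I_i$ alternate in sign. Their absolute values are the base-$Z$ digits of

$$\prod_{x\in X}\big(9M^2N(Z+1)+x\big),$$

where $Z$ is the least power of two above $B$. By the first fact, the bits of all these numbers, and hence the $b_{i,p}$, are computable in space $O(\log n)$. Primes, modular inverses and the four squares are found by exhaustive search in the same space.

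All of this is done by a single Turing machine, independent of $\rho$ and $r$. By the second fact, the writer needs at most $n^{C_1}$ steps per tick, including loading and clearing counters, where $C_1$ does not depend on $\rho$ or $r$. Choose $\rho>\max(C_1,12)$.

Finally, start at a sufficiently large stage. Hard-wire the finitely many earlier steps, each with its own state, to initialize the counters and install the first tables. The first epoch has nothing to erase. □

### C.4 Proof of Theorem 5.1

Identify signs with bits. A *record* for $(n,j,i)$ consists of the marker $110$ followed by these three numbers. Each number is written with $3\log_2n+1$ bits, and a zero is inserted after every bit. Records have a common length $\lambda=O(\log n)$. In a concatenation of records, $11$ occurs only at markers.

Let $W(n,j,h)$ be the first $n+h+1$ bits of the concatenated records for $i=0,1,2,\dots$. Apply Lemma C.3 with $r=\rho+7$, and then Lemma C.1. This gives the collapse rate and the absence of ties.

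We claim that the reports of any $6\lambda$ consecutive steps within an epoch occur nowhere else as consecutive reports. Consider a second occurrence. It also lies within one epoch, because the reports show the epoch count modulo three.

In $6\lambda$ steps each pointer turns at most once, so it passes monotonically over at least $3\lambda$ entries. These entries contain two successive markers, and hence a complete record. The record identifies the epoch $(n,j)$ and its own location in the table.

Together with the direction of motion, this determines the time since the start of the epoch modulo $2(n+h)$, for every $h\le r$. Since $\gcd(n+h,n+h')\le r$ for $h\neq h'$,

$$\mathrm{lcm}(n+1,\dots,n+r)\ge n^r/r^{r^2}>n^{\rho+6}$$

for large $n$. The right-hand side is the length of the epoch, so the two occurrences coincide. This proves the claim.

Now take a block of $C\log T$ tokens among the first $T$, with $C$ large. Either it contains a token of the initial segment, which occurs only once, or it contains $6\lambda$ consecutive reports from one epoch. In both cases the block is not repeated. Hence $R(T)=O(\log T)$. □

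### C.5 Proof of Theorem 5.2

Run a program that lists $k(1),k(2),\dots$ for $\log_2n$ steps. Let $k^*$ be the last value it completes, or zero if there is none. Put

$$l(n)=2+\min\big(\lfloor\sqrt{k^*}\rfloor,\ \log_2n\big).$$

Then $l(n)$ is computable in space $O(\log n)$ and tends to infinity. Also, $l(n)\le2+\sqrt{k(t)}$ at every position $t$ of stage $n$.

Let $W(n,j,h)$ be the first $l(n)$ bits of the concatenation of all binary words, ordered by length and then lexicographically. Apply Lemma C.3 with $r=1$, and then Lemma C.1. This gives the collapse rate, and

$$g_t\ge t^{-O(l(n))}\ge t^{-k(t)}$$

for all large $t$.

Every binary word of length $i$ eventually lies in the table. A forward sweep then displays it in $i$ consecutive reports, which lie within a block of $3i$ tokens beginning at a report. Distinct words give distinct blocks, so $P(3i)\ge2^i$. Since $P$ is nondecreasing, $P(n)\ge2^{\lfloor n/3\rfloor}$. □
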